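# A Cube-Root Capacity Law for Mobility-aware Device Sampling in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), each edge serves a changing set of mobile devices over a limited number of channels. Under independent sampling, the participation counts of the devices drift away from their targets. We determine how small this drift can be kept by an online sampler that fills exactly the prescribed number of channels. Consider $M$ devices, $T$ time steps, and an arbitrary mobility trace and sampling probabilities that do not depend on the sampler's choices. If every edge samples at least $K$ devices with probabilities at most $1/2$, we construct a sampler with exact marginals whose participation error is $O(\min\{M/K,\,1+(\log(MT)/K)^{1/3}\})$ with high probability. A matching lower bound holds on symmetric networks for $T\ge M$. Logarithmically many channels therefore suffice for bounded error. This sampler is centralized, and we give no efficient implementation of it. The law changes when probabilities in $[1/4,3/4]$ are learned from earlier choices. A local sampler then attains error $O(\log(MT))$, while every sampler has worst-case error $\Omega(\log\min\{M/K,T\})$. Finally, for non-adaptive probabilities from a finite set and bounded gradients, balanced sampling confines statistical heterogeneity to a $T^{-2/3}$ term of the non-convex convergence bound.**

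## I. Introduction

Hierarchical federated learning (HFL) trains a shared model through edge servers, each of which can serve only some of the nearby devices at a time. Since devices hold different data, it matters which ones are served. Device sampling addresses this by giving each device a participation probability [2], [3]. Zhang et al. [1] brought this approach to mobile devices with MACH, an algorithm that learns the probabilities during training. They sample devices independently. A device's participation count then strays from its target by order $\sqrt T$, and the capacity of an edge is respected only in expectation.

We ask how closely the targets can be met when capacity is a hard limit. Without that limit, each device could round its own cumulative probability after a random shift and stay within one of its target. If the whole future were known, integrality of network flows would give the same accuracy. With a hard limit and unknown future locations, however, an edge may find that all of its devices are owed a turn at once.

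This raises two challenges. The first is to understand the role of capacity. An edge with two devices and one channel is an instance of the carpool problem [4], [5], for which Lei [10] recently proved the optimal bound $O((\log T)^{1/3})$. Larger edges can be reduced to pairs, but the resulting bound does not improve with the number of channels. To gain from capacity, an edge must compare all of its devices with one another. Its decisions then depend on the accumulated errors, and a fixed pairing no longer describes them.

The second challenge comes from learning. In MACH, the current probabilities depend on which devices were sampled before. Guarantees against an oblivious adversary do not cover such feedback, even if mobility is independent of training.

Our contributions are as follows.

- For oblivious inputs of effective capacity $\kappa$, defined in Section II, we construct a sampler with exact marginals and error tail $\Pr(|D|>Ck)\le 2e^{-\kappa k^3}$ for $k\ge1$ (Theorem 1). Its error is bounded throughout training, with high probability, once $\kappa\gtrsim\log(MT)$.
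- We prove that the resulting dependence on the numbers of devices, channels and steps is optimal on symmetric networks for $T\ge M$ (Theorem 4).
- For learned probabilities in $[1/4,3/4]$, we prove an upper bound $O(\log(MT))$ and a lower bound $\Omega(\log\min\{M/K,T\})$ (Theorems 2 and 5). With logarithmic capacity and $T=M^2$, learning the probabilities raises the optimal error from $\Theta(1)$ to $\Theta(\log M)$.
- We derive the consequence for HFL convergence with oblivious probabilities from a finite set (Theorem 3).

## II. Preliminaries

In this section, we describe the network, the training protocol and the comparison order used in the proofs.

### A. Edge Networks with Mobile Devices

Let $\mathcal M$ be a set of $M$ devices served by $N$ edges. At step $t=1,2,\dots$, the devices are partitioned into sets $\mathcal M_n^t$, one per edge. Device $m$ has a target probability $q_m^t\in[0,1]$. We assume that $K_n^t=\sum_{m\in\mathcal M_n^t}q_m^t$ is an integer, which one dummy device per edge can always ensure.

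A *sampler* sees the current partition and probabilities, but no future ones. It outputs $\mathbb 1^t\in\{0,1\}^{\mathcal M}$, selecting exactly $K_n^t$ devices at edge $n$. Its *participation error* is

$$D^t=\sum_{s=1}^t(\mathbb 1^s-q^s).$$

If $|D_m^t|\le r$ at all times, device $m$ participates in every interval over which its probabilities sum to more than $2r$.

An input is *oblivious* if both the trace and the probabilities are fixed in advance. It is *learned* if the trace is fixed in advance but $q^t$ may depend on the earlier selections. An input has *effective capacity* $\kappa$ if

$$\sum_{m\in\mathcal M_n^t}\min\{q_m^t,1-q_m^t\}\tag{1}$$

is either zero or at least $\kappa$ for all $n,t$. When all probabilities are at most $1/2$, the sum (1) is just $K_n^t$.

A network is *symmetric* if every edge always has $2K$ devices and samples $K$ of them, so that $M=2KN$. The default simulation in [1] has these proportions on average, with $N=10$ and $K=5$.

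### B. HFL with Device Sampling

The objective is $f=\frac1M\sum_mF_m$. A sampled device runs $I$ SGD steps of size $\gamma$ from its edge model and returns the average $\bar g_m^t$ of its $I$ stochastic gradients. With $\eta=\gamma I$ and $a_m^t=\mathbb 1_m^t/q_m^t$, the edge models and the global model follow

$$w_n^t=w_n^{t-1}-\frac{\eta}{|\mathcal M_n^t|}\sum_{m\in\mathcal M_n^t}a_m^t\bar g_m^t,\qquad w^t=w^{t-1}-\frac\eta M\sum_ma_m^t\bar g_m^t.\tag{2}$$

All models start at $w^0$, and an empty edge keeps its model. Every $T_g$ steps, the cloud computes $w^t$ from the edges' accumulated sums and resets the edge models to it. Unlike [1], we apply the inverse probabilities to updates rather than to models.

### C. Convex Order

Write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi$. By Jensen's inequality, $\mathbb E[X\mid\mathcal F]\preceq X$. Moreover, if $X_i\preceq Y$ for all $i$, then every convex combination of the $X_i$ is $\preceq Y$, *whatever their joint law*.

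Let $x(S)=\sum_{u\in S}x_u$. Let $\Pi_W$ be the orthogonal projection onto the vectors supported on $W$ with zero sum, and let $\sigma$ be a vector of independent fair signs. The first lemma is binary rounding in the style of [13].

**Lemma 1** (Rounding). *If $p\in[0,1]^W$ has integer sum, there is a random $y\in\{0,1\}^W$ with the same sum such that $\mathbb Ey=p$ and $y-p\preceq2\Pi_W\sigma$.*

**Proof.** Suppose first that all coordinates are multiples of $2^{-J}$. For $j=J,\dots,1$, the number of odd multiples of $2^{-j}$ is even. Pair them, and add $\pm2^{-j}(e_u-e_v)$ for each pair $(u,v)$, with independent fair signs. Write the total increment as $2^{-j}Y_j$.

Given the earlier levels, $Y_j$ is the sum of its parts on the first and on the second members of the pairs. Each part is $\preceq\sigma$, so $Y_j\preceq2\sigma$. Hence $y-p=\sum_j2^{-j}Y_j\preceq2\sigma$, and applying $\Pi_W$ gives the claim. Dyadic points are dense among the feasible $p$, so the general case follows by compactness. ■

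## III. Mobility-aware Balanced Sampling

In this section, we state the upper bounds and then construct the samplers. Throughout, $C$ denotes an absolute constant.

### A. Error and Convergence Analysis

**Theorem 1** (Capacity Law). *For every $1\le\kappa\le M$ there is a sampler with the following properties on every oblivious input of effective capacity $\kappa$. For all $m,t$ and all $k\ge1$,*

$$\Pr(\mathbb 1_m^t=1)=q_m^t,\qquad |D_m^t|\le CM/\kappa,\qquad \Pr(|D_m^t|>Ck)\le2e^{-\kappa k^3}.$$

*Consequently, for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{t\le T}\|D^t\|_\infty\le C\min\left\{\frac M\kappa,\ 1+\left(\frac{\log(2MT/\delta)}{\kappa}\right)^{1/3}\right\}.\tag{3}$$

*For $\kappa=1$, no assumption on (1) is needed.*

**Remark 1.** The marginals are unconditional: selections at different steps are dependent. The sampler uses the counters of all devices and the law of its own state, which is determined by the past input and its own earlier choices. We do not give a polynomial-time implementation.

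**Theorem 2** (Learned Probabilities). *Let $0<q_0\le1/2$, $T\ge1$ and $\delta\in(0,1)$. There is a sampler, run separately by each edge from one counter per device, such that on every learned input with probabilities in $[q_0,1-q_0]$,*

$$\max_{t\le T}\|D^t\|_\infty\le\frac{16}{q_0}\ln\frac{2MT}\delta$$

*with probability at least $1-\delta$.*

For training we use the following conditions.

**Assumption 1.** *Each $F_m$ is $L$-smooth, and $f(w^0)-\inf f\le\Delta$.*

**Assumption 2.** *Stochastic gradients use fresh samples and are unbiased. On device $m$, their variance is at most $\nu_m^2$ and their second moment is at most $G^2$.*

**Theorem 3** (Convergence Upper Bound). *Let Assumptions 1 and 2 hold. Suppose that the input is oblivious and its probabilities lie in a finite set $\mathcal Q\subset(0,1]$. Put*

$$\Gamma=\sum_{q\in\mathcal Q}\frac1q,\qquad V=\frac1{TM^2}\sum_{t=1}^T\sum_m\frac{\nu_m^2}{q_m^t}.$$

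*There is a sampler such that, for $\eta\le1/(2L)$, protocol (2) satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4\Delta}{\eta T}+\frac{4L\eta V}{I}+C(L\eta G\Gamma^2T_g)^2.$$

**Proof.** See Appendix C. ■

**Remark 2.** Tuning $\eta$ gives the rate

$$O\left(\sqrt{L\Delta V/(IT)}+(L\Delta G\Gamma^2T_g/T)^{2/3}+L\Delta/T\right).$$

Only local noise enters the leading term, whereas the bound in [1] has the full gradient norms there. This consequence needs only bounded second moments of $D_m^t$, and its proof is a standard virtual-iterate argument [15], [16].

### B. Design of the Balanced Sampler

The sampler of Theorem 1 has two components: group balancing and probability rounding.

*1) Group Balancing:* A *request* is a set $\mathcal G\subseteq\mathcal M$ of even size. An *answer* is a vector $\varepsilon$ that equals $+1$ on half of $\mathcal G$, $-1$ on the other half, and $0$ elsewhere. The key step shows that one can answer almost greedily while remaining dominated by a fixed Gaussian.

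**Proposition 1.** *There is an absolute constant $R\ge1$ with the following property. Let $Z$ have independent $\mathcal N(0,R^2)$ coordinates, and put $\rho=16R$. If $X\preceq Z$ takes finitely many values, then every request has a random answer $\varepsilon$, coupled with $X$, such that $X+\varepsilon\preceq Z$ and*

$$\varepsilon_u=1,\ \varepsilon_v=-1\quad\Longrightarrow\quad X_u\le X_v+2\rho.\tag{4}$$

**Proof.** See Appendix A. ■

A *balancer* starts from $X=0$. On each request, it applies Proposition 1 to the current law of $X$, draws $\varepsilon$ conditionally on the actual value of $X$, and adds $\varepsilon$ to $X$. Since $X\preceq Z$ forces $\mathbb EX=0$, every answer has mean zero.

Property (4) lets a device rise only when half of its group is at a comparable or greater height. Reaching height $k$ with groups of size $d$ therefore takes about $dk$ devices at heights of order $k$. Gaussian domination assigns such a configuration probability $e^{-\Omega(dk^3)}$. The next proposition makes this precise without a union bound over all sets of devices.

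**Proposition 2.** *Let $d\ge2$ be even and $c=4\rho+22$. On any fixed sequence of requests with sizes in $[d,2d]$, the balancer's state satisfies, for all $u$ and all integers $k\ge1$,*

$$|X_u|\le cM/d,\qquad \mathbb E\exp(\pm dk^2X_u)\le\exp\big((R^2+2c)dk^3\big).$$

**Proof.** See Appendix B. ■

*2) Probability Rounding:* Set $d=\max\{2,2\lfloor\kappa/6\rfloor\}$, so that $d\ge\kappa/6$. We keep one balancer for each binary digit $j\ge1$. It has its own randomness and is shared by all edges and steps. To *submit* a group at level $j$ means to obtain an answer $\varepsilon$ from balancer $j$ and add $2^{-j}\varepsilon$ to the working vector $p$.

**Algorithm 1: Balanced sampling at edge $n$ in step $t$**

1. Let $J=t+\lceil\log_2M\rceil$. Apply Lemma 1 to the fractional parts of $2^Jq_m^t$, $m\in\mathcal M_n^t$. This rounds the probabilities to a vector $p$ of multiples of $2^{-J}$ with the same sum and mean.
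2. For $j=J,\dots,1$, let $O$ be the set of devices for which $p_m$ is an odd multiple of $2^{-j}$. Its size is even.
   - (a) If $|O|\ge d$, sort $O$ by $p_m$, cut it into consecutive groups of even sizes in $[d,2d]$, and submit each group.
   - (b) If $0<|O|<d$, choose a set $O'$ of $d$ other devices with $0<p_m<1$. Submit $O'$, and then submit $O\cup O'$.
3. Sample the devices with $p_m=1$.

**Proof of Theorem 1.** Each level preserves the sum of $p$, keeps it in $[0,1]$, and leaves all coordinates multiples of $2^{-j+1}$. The output therefore has the required size, provided that $O'$ exists in case (b).

Case (b) never occurs if $d=2$. Otherwise $\kappa\ge3d$. Consider $\Sigma=\sum_m\min\{p_m,1-p_m\}$. If it is initially zero, nothing is rounded. If not, step 1 reduces it by at most $1/2$.

At a level $j\ge2$ in case (a), no coordinate crosses $1/2$. A group lying on one side of $1/2$ leaves $\Sigma$ unchanged, and at most one group meets both sides. The loss is thus at most $2d\,2^{-j}$. In case (b), it is at most $3d\,2^{-j}$. At the start of every level we therefore have $\Sigma\ge\kappa-\frac12-\frac32d\ge d$. At least $2d$ coordinates are then fractional, so $O'$ exists.

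The requests to balancer $j$, over all edges and steps, are determined by the input and by the randomness of step 1 and of the levels above $j$. Conditionally on these, they form a fixed sequence. Its answers have mean zero, which gives the exact marginals, and Proposition 2 applies to its state $X^{(j)}$. Now

$$D^t=e^t+\sum_{j\ge1}2^{-j}X^{(j)},\qquad\|e^t\|_\infty\le1,$$

where $e^t$ is the accumulated error of step 1. By convexity, both bounds of Proposition 2 hold for $D^t-e^t$. The first gives $|D_m^t|\le CM/\kappa$. The second gives, for every integer $k\ge1$,

$$\Pr\big(|D_m^t|>1+(R^2+2c+1)k\big)\le2e^{-dk^3}.$$

Replacing $k$ by $\lceil2k\rceil$ yields the stated tail, and a union bound yields (3). ■

### C. Sampling with Learned Probabilities

Here we adapt the linear feedback of the self-balancing walk [6].

**Proof of Theorem 2.** Let $k=\frac{16}{q_0}\ln\frac{2MT}{\delta}$, $\alpha=q_0/(2k)$ and $\Pi=\sum_n\Pi_{\mathcal M_n^t}$. Each edge independently applies Lemma 1 to its part of $q^t-\alpha\Pi D^{t-1}$, or to its part of $q^t$ if the former leaves $[0,1]$.

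Let $\mathcal O_t$ be the event that $\|D^s\|_\infty\le k$ for all $s\le t$. On $\mathcal O_{t-1}$ the corrected probabilities are feasible, and $D^t=D^{t-1}-\alpha\Pi D^{t-1}+\zeta^t$, where

$$\mathbb E[e^{\langle\theta,\zeta^t\rangle}\mid\text{past}]\le e^{2\|\Pi\theta\|^2}.$$

This holds however $q^t$ was chosen. The projection $\Pi$ is deterministic, and $\|\theta-\alpha\Pi\theta\|^2\le\|\theta\|^2-\alpha\|\Pi\theta\|^2$. Induction therefore gives

$$\mathbb E\big[\mathbb 1_{\mathcal O_{t-1}}e^{\langle\theta,D^t\rangle}\big]\le e^{2\|\theta\|^2/\alpha}\quad\text{for all }\theta.$$

Hence $\Pr(\mathcal O_{t-1},\,|D_m^t|>k)\le2e^{-\alpha k^2/8}=\delta/(MT)$. Summing over $m$ and $t$ completes the proof. ■

## IV. Optimality Results

In this section, we prove lower bounds for all randomized samplers on symmetric networks, whether or not they have exact marginals.

### A. Oblivious Inputs

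The first bound extends the guessing argument of Ajtai et al. [5] from pairs to groups.

**Theorem 4.** *Let $k\ge1$ be an integer with $N\ge4k$ and $T\ge2^{26Kk^3}$. For every sampler there is an oblivious input on the symmetric network, with all probabilities $1/2$, on which $\max_{t\le T}\|D^t\|_\infty\ge k/2$ with probability greater than $1/2$.*

**Proof.** Only $n_0=8Kk$ devices move, among $4k$ edges. Let $x\in\mathbb Z^{n_0}$ be twice their participation error.

Suppose that $\|x\|_\infty<k$ and that these devices are assigned to edges in consecutive runs of $2K$, in the sorted order of $x$. The ranges of $x$ over the edges sum to at most $2k$. Every selection changes $x$ by a sign vector $\varepsilon$ with zero sum at each edge, so

$$\|x+\varepsilon\|^2\ge\|x\|^2+n_0-4Kk=\|x\|^2+n_0/2.$$

Within $2k^2$ such steps, $\|x\|_\infty$ must reach $k$.

To make the trace oblivious, divide time into blocks of $2k^2$ steps. At the start of a block, guess $x$ uniformly in $\{-k+1,\dots,k-1\}^{n_0}$. At each step, sort by the current guess and update it with a uniformly random sign vector.

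Given that $\|x\|_\infty<k$ so far, all guesses in the block are correct with probability at least $(2k)^{-n_0}2^{-2n_0k^2}\ge2^{-24Kk^3}$. There are at least $2^{25Kk^3}$ blocks, so $\|x\|_\infty$ stays below $k$ with probability at most $e^{-2}$. The guesses are independent of the sampler, so some fixed outcome of them gives the required trace. ■

### B. Learned Inputs

For the second bound, the trace sorts devices by their *expected* errors, which requires no observation of the sampler. The probabilities then react to rare participation histories and push these expectations apart.

**Theorem 5.** *Let $k\ge1$ be an integer with $\min\{N,T\}\ge2^{62k}$. For every sampler there is a learned input on the symmetric network, with probabilities in $[3/8,5/8]$, on which $\max_{t\le T}\|D^t\|_\infty>k$ with probability greater than $1/2$.*

**Proof.** Let $\mathcal O_t$ be the event that $\|D^s\|_\infty\le k$ for all $s\le t$. Let $\tilde D$ be $D$ stopped at the first violation, so that $\|\tilde D^t\|_\infty\le2k$. The adversary draws independent fair signs $b_m^t$. Define, recursively with the input,

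$$\mu^t=\mathbb E[\tilde D^t\mid b^1,\dots,b^t].$$

At step $t$, sort the devices by $\mu^{t-1}$, assign consecutive runs of $2K$ to the edges, and pair the devices within each edge. Divide time into blocks of $6k$ steps. Let $E_u^t$ be the event that $u$ was sampled at every earlier step of the current block. For a pair $\{u,v\}$, set

$$q_u^t=\tfrac12-\tfrac1{16}\big(b_u^t\mathbb 1_{E_u^t}-b_v^t\mathbb 1_{E_v^t}\big),\qquad q_v^t=1-q_u^t.$$

Once the signs are fixed, the trace is fixed and this is a learned input. It therefore suffices to derive a contradiction from $\Pr(\mathcal O_T)\ge1/2$. Let $T'\ge T/2$ be the total length of the complete blocks, and put

$$v_t=\tfrac1M\mathbb E\|\mu^t-\mu^{t-1}\|^2,\qquad \pi_t=\Pr(\mathcal O_{t-1}\setminus\mathcal O_t).$$

*The means cannot move much.* The increment $\mu^t-\mu^{t-1}$ is the conditional expectation of $\mathbb 1_{\mathcal O_{t-1}}(\mathbb 1^t-q^t)$. Its coordinates lie in $[-1,1]$ and sum to zero at each edge. The ranges of $\mu^{t-1}$ over the edges sum to at most $4k$. Thus $\mathbb E\|\mu^t\|^2\ge\mathbb E\|\mu^{t-1}\|^2+Mv_t-8Kk$, and

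$$\sum_{t\le T'}v_t\le4k^2+4kT'/N.\tag{5}$$

*The means must move in every block.* Outside $E_u^t$, the sign $b_u^t$ has no effect on step $t$. On $E_u^t$, it shifts $q_u^t$. Consequently,

$$\mathbb E[b_u^t(\mu_u^t-\mu_u^{t-1})]\ge\tfrac1{16}\Pr(E_u^t\cap\mathcal O_{t-1})-\Pr(E_u^t\cap\mathcal O_{t-1}\cap\{\mathbb 1_u^t=1\}).$$

Fix a block. Let $r_i$ be the average over $u$ of the probability that $u$ is sampled in its first $i$ steps and no violation has occurred by then. Then $r_0\ge1/2$. Also $r_{6k}=0$, because $6k$ consecutive selections increase $D_u$ by at least $9k/4>2k$.

If $t$ is the $i$th step of the block, averaging over $u$ and applying Cauchy–Schwarz gives $\sqrt{v_t}+\pi_t\ge r_{i-1}/16-r_i$. Multiplying by $16^i$ and summing shows that the sum of $\sqrt{v_t}+\pi_t$ over the block is at least $16^{-6k}/2$.

Now sum over the blocks, and use (5) and $\sum_t\pi_t\le1$:

$$\frac{16^{-6k}}{12k}\le\frac1{T'}+\frac{2k}{\sqrt{T'}}+2\sqrt{\frac kN}\le\frac{5k}{\sqrt{\min\{T',N\}}}.$$

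Since $60k^2\le2^{6k}$, this forces $\min\{T',N\}\le2^{60k}$, a contradiction. ■

### C. Comparison

Define the *optimal error* of a class of inputs as the infimum of the $r$ for which some sampler achieves $\max_{t\le T}\|D^t\|_\infty\le r$ with probability at least $1/2$ on every input in the class.

**Corollary 1.** *Consider symmetric networks with $T\ge M$ and probabilities in $[1/4,3/4]$.*

1. *The optimal error for oblivious inputs is $\Theta(\min\{N,\,1+(\log T/K)^{1/3}\})$.*
2. *If also $N\ge M^\epsilon$ and $T\le M^{1/\epsilon}$ for a fixed $\epsilon>0$, the optimal error for learned inputs is $\Theta_\epsilon(\log M)$.*

**Proof.** These inputs have effective capacity $K/2$, so Theorems 1 and 2 give the upper bounds. For the lower bounds, take the largest admissible $k$ in Theorems 4 and 5. If there is none, the error after the first step is already at least $1/4$. ■

Theorem 5 is a worst-case statement over learning rules. It does not assert that the particular rule of MACH is this hard to track.

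## V. Related Work

### A. Device Sampling in Federated Learning

Importance sampling chooses probabilities to reduce the variance of a single round [2], [3]. Mobility in HFL was analyzed in [17] and combined with learned probabilities in [1]. Wang and Ji [15] showed that participation which evens out over time improves convergence. Our results determine how evenly it can be made to do so when the devices are regrouped at every step.

### B. Online Balancing

Fagin and Williams [4] introduced the carpool problem. Ajtai et al. [5] reduced it to pairs and proved a cube-root logarithmic lower bound. Online vector balancing gave upper bounds $O(\log(MT))$ [6] and then $O(\sqrt{\log T})$, first by extending Banaszczyk's method [7], [11] and later in linear time [8]. Lei [10] closed the gap for pairs. That case of Theorem 1 is his result, and what is new here is the optimal dependence on capacity and the separation between oblivious and learned inputs. Constant backlog is known in multi-processor cup games when the scheduler has spare capacity [18]. Our samplers have none.

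Several ideas in our proofs come from this literature. Bansal, Prabhu, Singla and Sundaram [9] obtained the deterministic cube-root bound for pairs by comparing sums over sets of neighboring sizes. Appendix B is an exponential-moment version of that comparison for groups. Convex order appears in [6], [19], and Gaussian-preserving moves in [8], [20]. Lemma 2 follows the log-concave martingale coupling of Hua, Song and Tudose [12].

## VI. Conclusion

For oblivious inputs on symmetric networks with $T\ge M$, the optimal participation error has order $\min\{N,1+(\log T/K)^{1/3}\}$. Logarithmic capacity thus removes the cost of mobility up to a constant factor. With polynomially many edges and steps, probabilities learned from past selections can restore a logarithmic cost at any such capacity. It remains open whether an efficient sampler attains the capacity law.

## Appendix A: Proof of Proposition 1

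Let $\ell=|\mathcal G|$. For each value $x$ of $X$, sort $\mathcal G$ into an upper half $U$ and a lower half $V$, breaking ties arbitrarily. Put $\tau=\min_Ux_u$ and

$$W_0=\{u\in\mathcal G:|x_u-\tau|\le\rho\},\qquad W=\begin{cases}W_0,&|W_0|\ge\ell/8,\\ \emptyset,&\text{otherwise.}\end{cases}$$

Call $(u,v)\in U\times V$ *far* unless both devices lie in $W_0$. A far pair has $x_u-x_v>\rho$.

Let $\mathcal C(x)$ be the set of $\beta\in[-1,1]^{\mathcal G}$ with zero sum that equal $-1$ on $U\setminus W$ and $+1$ on $V\setminus W$. For a vector $\xi$, define

$$A(\xi)=\frac1\ell\sum_{\{u,v\}\subseteq\mathcal G}|\xi_u-\xi_v|,\qquad B(x,\xi)=\frac1\ell\sum_{(u,v)\text{ far}}(\xi_v-\xi_u)_+.$$

We will choose a mean answer $\beta(x)\in\mathcal C(x)$ and round it on $W$. The noise and the mean are controlled separately and then combined by averaging.

**Lemma 2.** *There is a coupling with $\mathbb E[Z\mid X]=X$ in which the conditional covariance of $Z$ given $X$ is at most $R^2$ times the identity.*

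**Proof.** Let $X$ equal $x_i$ with probability $p_i>0$. For affine functions $l_i(z)=\langle a_i,z\rangle+c_i$, set

$$J(a,c)=\mathbb E\log\sum_ie^{l_i(Z)}-\sum_ip_il_i(x_i).$$

Since $\mathbb E\max_il_i(Z)\ge\mathbb E\max_il_i(X)$, we have $J\ge0$. Minimizing $J+\epsilon\|(a,c)\|^2$ and letting $\epsilon\to0$ gives a sequence along which $\nabla J\to0$. With $\pi_i=e^{l_i}/\sum_je^{l_j}$, this means that

$$\mathbb E\pi_i(Z)\to p_i,\qquad\mathbb E[Z\pi_i(Z)]\to p_ix_i.$$

Each $\pi_i$ is log-concave. By the Brascamp–Lieb inequality [14], reweighting the law of $Z$ by a log-concave function gives covariance at most $R^2$ times the identity.

Pass to weak limits of the $\pi_i$ in $L^2$ of the Gaussian measure. The limits are nonnegative and sum to one, and all moments converge. Define the coupling by $\Pr(X=x_i\mid Z)=\pi_i(Z)$ for these limits. ■

We use this coupling from now on.

**Lemma 3** (Noise). *If $R$ is a sufficiently large absolute constant, there is a function $\psi(x)$, supported on $\mathcal G$, with zero sum and $\|\psi\|_\infty\le1/12$, such that*

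$$X+\psi(X)+8\Pi_{W(X)}\sigma\preceq Z,$$

*where $\sigma$ is independent of $X$.*

**Proof.** We first build a move that preserves the standard normal law. Let $\Phi$ be its distribution function. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-25,25]$. For small $|\delta|$, the function $\Phi-\delta\chi\Phi'$ is a distribution function with positive density. Put

$$T_\delta=(\Phi-\delta\chi\Phi')^{-1}\circ\Phi.$$

Applying $T_\delta$ or $T_{-\delta}$, each with probability $1/2$, preserves the standard normal law. These maps are the identity outside the support of $\chi$. By the implicit function theorem,

$$T_{\pm\delta}(y)=y+\alpha(y)\pm\omega(y),\qquad\alpha=O(\delta^2),\qquad\omega=\delta\chi+O(\delta^2),$$

uniformly in $y$. Take $\delta=400/R$.

For distinct $u,v\in\mathcal G$, let $y_{uv}=(Z_u-Z_v)/(\sqrt2R)$. If $u,v\in W(X)$, then given $X$ this variable has mean at most $32/\sqrt2<23$ in absolute value and variance at most $1$. By Chebyshev's inequality, for large $R$,

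$$\bar\omega_{uv}:=\mathbb E[\omega(y_{uv})\mid X]\ge\tfrac34\delta-O(\delta^2)\ge\delta/2.$$

For such pairs, define

$$\theta_{uv}=\frac{16\sqrt2(\ell-1)}{R|W|\bar\omega_{uv}}.$$

This lies in $[0,1]$ because $|W|\ge\ell/8$. For all other pairs, let $\theta_{uv}=0$. Given $X$, draw signs $\iota_{uv}$ with means $\theta_{uv}$, independently of $Z$. Draw $\sigma$ independently of everything else.

Fix a perfect matching of $\mathcal G$ into ordered pairs. The signs $\sigma_u\iota_{uv}$ of its pairs are independent, fair, and independent of $Z$. Applying the above move to each $y_{uv}$ with these signs therefore preserves the law of $Z$. Averaging the resulting vectors over all such matchings gives

$$Z+\frac{R}{2\sqrt2(\ell-1)}\sum_{u\ne v}\big(\alpha(y_{uv})+\sigma_u\iota_{uv}\omega(y_{uv})\big)(e_u-e_v)\preceq Z.$$

Take the conditional expectation of the left side given $(X,\sigma)$. The terms containing $\omega$ become

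$$\frac8{|W|}\sum_{u,v\in W}\sigma_u(e_u-e_v)=8\Pi_W\sigma,$$

and they vanish if $W$ is empty. The terms containing $\alpha$ define $\psi(X)$. It has zero sum and coordinates of size $O(R\delta^2)=O(1/R)$. ■

**Lemma 4** (Rearrangement). *For every function $\xi=\xi(X)$, there is $Z'\preceq Z$, on an extension of the probability space, such that*

$$\mathbb E\langle\xi,Z'-X\rangle\ge\mathbb E\big[8B(X,\xi)-\tfrac12A(\xi)\big].$$

**Proof.** For a pair $u,v$, put $Y=Z_u-Z_v$ and $\zeta=\xi_u-\xi_v$. Condition on the component of $Z$ orthogonal to $e_u-e_v$, which is independent of $Y$. Replace $Y$ by a variable $Y^*$ with the same conditional law that is comonotone with $\zeta$. This preserves the law of $Z$.

The rearrangement inequality gives $\mathbb E(\zeta Y^*)_+\ge\mathbb E(\zeta Y)_+$. Chebyshev's inequality for oppositely ordered variables gives

$$\mathbb E(\zeta Y^*)_-=\mathbb E[\zeta_+Y^*_-+\zeta_-Y^*_+]\le\mathbb E|\zeta|\,\mathbb EY_+\le R\,\mathbb E|\zeta|.$$

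The replacement therefore increases $\mathbb E\langle\xi,Z\rangle$ by at least $\frac12\mathbb E[(\zeta Y)_--R|\zeta|]$.

Perform it successively on the pairs of a perfect matching of $\mathcal G$. Each replacement leaves the coordinates of the other pairs unchanged. Averaging over all matchings gives a vector $Z^*\preceq Z$.

When $(u,v)$ is far, Jensen's inequality gives

$$\mathbb E[(\zeta Y)_-\mid X]\ge(\zeta(X_u-X_v))_-\ge\rho(\xi_v-\xi_u)_+.$$

Hence

$$\mathbb E\langle\xi,Z^*-Z\rangle\ge\frac{\ell}{2(\ell-1)}\mathbb E[\rho B-RA].$$

Take $Z'=Z+\frac{\ell-1}{\ell R}(Z^*-Z)$, and use $\rho=16R$ and $\mathbb E\langle\xi,Z\rangle=\mathbb E\langle\xi,X\rangle$. ■

**Lemma 5** (Greedy Drift). *For all $x$ and $\xi$,*

$$\min_{\beta\in\mathcal C(x)}\langle\xi,\beta\rangle\le-\tfrac13A(\xi)+4B(x,\xi).$$

**Proof.** Let $\Sigma_f$ and $\Sigma_c$ be the sums of $|\xi_u-\xi_v|$ over the far pairs and over the other pairs in $U\times V$. Let $\Sigma=\Sigma_f+\Sigma_c$. Bound each difference within $U$ by passing through a uniformly random member of $V$, and vice versa. This gives $\ell A\le3\Sigma$.

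Consider $\beta=\frac2\ell\sum_{U\times V}t_{uv}(e_v-e_u)$, where $t_{uv}\in[-1,1]$ and $t_{uv}=1$ on far pairs.

If $W=W_0$, every such $\beta$ lies in $\mathcal C(x)$. Choosing the remaining $t_{uv}$ optimally gives $\langle\xi,\beta\rangle=-2\Sigma/\ell+4B$.

If $W=\emptyset$, take all $t_{uv}=1$. In this case $|U\cap W_0|\le\frac13|U\setminus W_0|$, and likewise for $V$. For a pair $(u,v)$ that is not far, average the inequality

$$|\xi_u-\xi_v|\le|\xi_u-\xi_{v'}|+|\xi_{u'}-\xi_{v'}|+|\xi_{u'}-\xi_v|$$

over $u'\in U\setminus W_0$ and $v'\in V\setminus W_0$. Summing over these pairs gives $\Sigma_c\le\Sigma_f/3$. Hence

$$\langle\xi,\beta\rangle\le\tfrac2\ell(\Sigma_c-\Sigma_f)+4B\le-\Sigma/\ell+4B.$$

In both cases the claim follows from $\ell A\le3\Sigma$. ■

**Completion of the proof.** We first find $\beta(x)\in\mathcal C(x)$ such that

$$X':=X+2\beta(X)-\psi(X)\preceq Z.\tag{6}$$

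Fix a convex $\phi$ with $\mathbb E\phi(Z)<\infty$. For each $x$, let $\beta(x)$ minimize $\phi(x+2\beta-\psi(x))$ over $\mathcal C(x)$. By optimality, $\phi$ has a subgradient $\xi(x)$ at the resulting point for which $\beta(x)$ also minimizes $\langle\xi(x),\beta\rangle$ over $\mathcal C(x)$.

Since $\psi$ has zero sum, $|\langle\xi,\psi\rangle|\le2\|\psi\|_\infty A\le A/6$. Lemma 5 then gives

$$\langle\xi,X'-X\rangle\le-\tfrac23A+8B+\tfrac16A=8B-\tfrac12A.$$

With $Z'$ from Lemma 4, we obtain $\mathbb E\langle\xi,Z'-X'\rangle\ge0$. Therefore $\mathbb E\phi(X')\le\mathbb E\phi(Z')\le\mathbb E\phi(Z)$.

So far $\beta$ depends on $\phi$. The set $\prod_x\mathcal C(x)$ is compact and convex, the map $\beta\mapsto\mathbb E\phi(X')-\mathbb E\phi(Z)$ is continuous and convex, and the test functions are closed under convex combinations. By the minimax theorem, one $\beta$ works for any finite family of test functions. By compactness, one works for all of them. This proves (6).

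Averaging (6) with Lemma 3 gives $X+\beta(X)+4\Pi_{W(X)}\sigma\preceq Z$.

Given $X=x$, set $\varepsilon=\beta(x)$ outside $W$. On $W$, the vector $(1+\beta(x))/2$ has integer sum, because $\ell$ is even. Round it to $y$ by Lemma 1 and set $\varepsilon=2y-1$ there. Then $\varepsilon$ is an answer, and conditionally on $X$ we have $\varepsilon-\beta\preceq4\Pi_W\sigma$. Thus $X+\varepsilon\preceq Z$.

Finally, $\varepsilon_u=1$ implies $x_u\le\tau+\rho$, and $\varepsilon_v=-1$ implies $x_v\ge\tau-\rho$. This is (4). ■

## Appendix B: Proof of Proposition 2

Both (4) and Gaussian domination are preserved by negating all vectors, so it suffices to prove the bounds from above.

*One request.* Let $h(s)=Hs-cs^2/d$, with $H$ chosen below. Consider a request $\mathcal G$ of size $\ell$, with new state $X'=X+\varepsilon$. Fix a set $S$ of size $s$, and let $j=|S\cap\mathcal G|$. If $j\in\{0,\ell\}$, then $X'(S)=X(S)$. Otherwise put

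$$a=\lceil j/2\rceil,\qquad b=\lceil(\ell-j)/2\rceil\le d,\qquad r=\frac{ab}{a+b}\ge\frac12.$$

Define

$$Y_-=\max_P X(S\setminus P)-h(s-a),\qquad Y_+=\max_QX(S\cup Q)-h(s+b).$$

Here $P$ ranges over the $a$-subsets of $S\cap\mathcal G$, and $Q$ over the $b$-subsets of $\mathcal G\setminus S$. There are at most $4^a$ and $4^b$ such subsets, respectively.

Either $\varepsilon(S)\le-1$ or $\varepsilon(S)\ge0$. In the second case, some $P$ has all signs $+1$ and some $Q$ has all signs $-1$. By (4), $X(P)/a-X(Q)/b\le2\rho$. Also $\varepsilon(S)\le2\min\{a,b\}\le4r$. We use the identities

$$X(S)=\frac{bX(S\setminus P)+aX(S\cup Q)}{a+b}+r\left(\frac{X(P)}a-\frac{X(Q)}b\right),$$

$$\frac{bh(s-a)+ah(s+b)}{a+b}=h(s)-\frac cd\,r(a+b).$$

Since $a+b\ge d/2$ and $c=4\rho+22$, they give

$$\varepsilon(S)\ge0\quad\Longrightarrow\quad X'(S)-h(s)\le\frac{bY_-+aY_+}{a+b}-7r.\tag{7}$$

*The deterministic bound.* Take $H=cM/d$. By (7), the property that $X(S)\le h(|S|)$ for all $S$ is preserved by every request. It holds initially, and singletons give $X_u\le cM/d$.

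*The exponential moment.* Take $H=(R^2+2c)k$ and $\Lambda=dk^2$. We claim that at all times

$$\mathbb E\exp\left(\frac\Lambda s\big(X(S)-h(s)\big)\right)\le1\qquad\text{whenever }1\le s=|S|\le2dk.\tag{8}$$

If $dk\le s\le2dk$, then $h(s)\ge R^2\Lambda$. In this range (8) follows from $X\preceq Z$, which gives $\mathbb Ee^{\Lambda X(S)/s}\le e^{R^2\Lambda^2/(2s)}$.

For $s<dk$, we use induction on the number of requests. The claim holds initially because $h(s)\ge0$. Consider a request with $0<j<\ell$, and put $\lambda=\Lambda/s\ge\max\{1,d/s\}$.

By the induction hypothesis, the event $\varepsilon(S)\le-1$ contributes at most $e^{-\lambda}\le e^{-1}$ to the new expectation. For the complementary event, note that $s+b\le2dk$. The induction hypothesis therefore gives

$$\mathbb Ee^{\Lambda Y_-/(s-a)}\le4^a,\qquad\mathbb Ee^{\Lambda Y_+/(s+b)}\le4^b.$$

If $s=a$, then $Y_-=0$ and the first estimate is not needed. Apply (7) and Hölder's inequality with the weights

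$$\pi_-=\frac{b(s-a)}{(a+b)s},\qquad\pi_+=\frac{a(s+b)}{(a+b)s},$$

which sum to one. They satisfy

$$a\pi_-+b\pi_+=r\left(2+\frac{b-a}s\right)\le3r\lambda.$$

The event $\varepsilon(S)\ge0$ thus contributes at most $4^{3r\lambda}e^{-7r\lambda}\le e^{-2r\lambda}\le e^{-1}$. The total is at most $2/e<1$, which proves (8). Taking $s=1$ completes the proof. ■

## Appendix C: Proof of Theorem 3

Give device $m$ one account $(m,q)$ for each $q\in\mathcal Q$. At step $t$, the account $(m,q_m^t)$ has probability $q_m^t$ and its other accounts have probability zero. Apply Theorem 1 to the accounts with $\kappa=1$. Then

$$E_m^t:=\sum_{s\le t}(a_m^s-1)=\sum_{q\in\mathcal Q}D^t_{(m,q)}/q$$

satisfies $\mathbb E(E_m^t)^2\le C\Gamma^2$. Also $a_m^t\le\Gamma$ and $\mathbb E(a_m^t)^2=1/q_m^t$.

Condition on the entire sampling schedule, which is independent of the data. Every edge or global step has root-mean-square length at most $\eta\Gamma G$. Every local iterate in step $t$ is therefore within $3\eta T_g\Gamma G$ of $w^{t-1}$ in root mean square. Hence

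$$\frac1M\sum_ma_m^t\bar g_m^t=\frac1M\sum_ma_m^t\nabla F_m(w^{t-1})+b^t+\zeta^t,$$

where $\mathbb E\|b^t\|^2\le9(L\eta G\Gamma^2T_g)^2$. The noise $\zeta^t$ has mean zero given the schedule and the earlier steps. It is a sum of orthogonal martingale differences, so after averaging over the schedule, $\frac1T\sum_t\mathbb E\|\zeta^t\|^2\le V/I$.

Define

$$z^t=w^t+\frac\eta M\sum_mE_m^t\nabla F_m(w^t),\qquad c^t=\frac1M\sum_mE_m^t\big(\nabla F_m(w^t)-\nabla F_m(w^{t-1})\big).$$

Then $z^0=w^0$ and $z^t=z^{t-1}-\eta(u^t+\zeta^t)$, where $u^t=\nabla f(w^{t-1})+b^t-c^t$. Conditioning on the schedule first gives

$$\mathbb E\|z^t-w^t\|^2\le C(\eta\Gamma G)^2,\qquad\mathbb E\|c^t\|^2\le C(L\eta G\Gamma^2)^2.$$

By smoothness and $L\eta\le1/2$,

$$\mathbb Ef(z^t)\le\mathbb Ef(z^{t-1})-\frac\eta2\mathbb E\|\nabla f(z^{t-1})\|^2+\frac\eta2\mathbb E\|\nabla f(z^{t-1})-u^t\|^2+L\eta^2\mathbb E\|\zeta^t\|^2.$$

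The preceding estimates give $\mathbb E\|\nabla f(z^{t-1})-u^t\|^2\le C(L\eta G\Gamma^2T_g)^2$. Sum over $t$ and use $\|\nabla f(w^t)\|^2\le2\|\nabla f(z^t)\|^2+2L^2\|z^t-w^t\|^2$ to obtain the theorem. ■
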